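\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\begin{document}
\title{Convergence of Wireless Federated Learning with Partial Model Aggregation: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Device scheduling in wireless federated learning (FL) is often guided by a bound that relates the training loss to the amount of scheduled data. For FL with partial model aggregation (PMA), Chen, Yi, Nallanathan, and Li state such a bound for smooth non-convex losses. We show that their theorem is false as stated, even for one device with a convex loss, so it has no proof at full strength. We then give a short, self-contained proof of a corrected theorem. Under the original assumptions and learning rates, the bound holds once each per-round factor $A_t$ is replaced by $\max\{A_t,1\}$. The original bound, with its exact constants, follows when all $A_t\ge1$. It also follows for every schedule under a Polyak--\L{}ojasiewicz inequality in the shared parameters, and we show that this extra hypothesis is necessary up to a factor of two. Finally, maximizing the scheduled data size remains justified under the original assumptions by a bound on the shared gradient.
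\end{abstract}

\section{Introduction}
In federated learning (FL), devices train a model through a parameter server (PS) without disclosing their data \cite{mcmahan}. A wireless network can serve only some of the devices in each round, and their data may differ widely. Partial model aggregation FL (PMA-FL) \cite{pma} responds by averaging a shared feature extractor over the scheduled devices and leaving a personal predictor on each device. Its scheduling policy is derived from \cite[Theorem 1]{pma}, which bounds the optimality gap after $T$ rounds.\footnote{References to \cite{pma} are to the arXiv text. The copy available to us omits the appendices, so our comparison is with its stated lemmas and theorem. We have not examined the later journal version.} This paper determines what that theorem can assert and proves it by a direct argument.

\subsection{Related Works}
On the scheduling side, the closest earlier work is that of Friedlander and Schmidt \cite[Lemma 2.1 and Section 3.1]{fs}. They view a subsampled gradient as an inexact gradient, complete a square in the descent inequality, and bound the error through the fraction $\varepsilon$ of omitted data. For an $L$-smooth, $\mu$-strongly convex loss, this gives the per-round factor $1-\mu/L+4\rho^2\varepsilon^2$ in our notation. A bound of the same type for wireless FL, also under strong convexity, appears in \cite{joint}. Biased gradient methods are analyzed in \cite{biased} for non-convex losses and under the Polyak--\L{}ojasiewicz (PL) inequality \cite{polyak}. These works have no personal parameters.

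On the personalization side, Pillutla \emph{et al.} \cite{pillutla} prove stationarity bounds for models with shared and personal parameters under random device sampling, and sharper rates are given in \cite{sharper}. The cross-sensitivity constant $\chi$ below, and its use to absorb the interaction between the two blocks of parameters, come from \cite{pillutla}.

\subsection{Motivations and Contributions}
The analysis in \cite{pma} passes from a joint smoothness lemma to a one-round lemma and then to the theorem. With all devices scheduled, the theorem asserts linear convergence to a global minimum, although no assumption bounds the gradient from below. Thus the statement has to be repaired before its proof can be simplified. Our contributions are the following:
\begin{itemize}
\item We prove a corrected bound for every schedule and the full range of learning rates. On each device, the descent of the predictor cancels its share of the cross term, so the predictors disappear before any averaging. No joint smoothness lemma or probabilistic argument is needed, and what remains is the one-block argument of \cite{fs}. The individual estimates are standard, and we claim no novelty for them.
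\item We disprove the original bound for every schedule along which it predicts a contraction of the initial gap. This identifies exactly the families of device sets on which it is valid.
\item We show that, for a given loss, the original theorem follows from a PL inequality in the shared parameters with constant $L_u$, and implies one with constant $L_u/2$.
\end{itemize}

\subsection{Organization and Notations}
Section \ref{sec:model} recalls the algorithm and the claimed bound. Section \ref{sec:conv} presents the corrected bound, the counterexamples, and the consequence for scheduling. Section \ref{sec:concl} concludes, and the two appendices contain the whole proof of the corrected bound. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. An empty product equals one.

\section{System Model}\label{sec:model}
This section recalls the setting of \cite{pma}. The channel and energy models affect the analysis only through the schedule, so we omit them.

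\subsection{Federated Learning with Partial Model Aggregation}
Device $k\in\mathcal K=\{1,\dots,K\}$ holds $D_k>0$ samples and has loss $F_k(\bm u,\bm v_k)$, where $\bm u$ is the feature extractor and $\bm v_k$ is its predictor. With $D=\sum_kD_k$ and $\bm V=(\bm v_1,\dots,\bm v_K)$, the global loss is
\begin{equation}
F(\bm u,\bm V)=\sum\nolimits_{k=1}^K\frac{D_k}{D}F_k(\bm u,\bm v_k),
\end{equation}
and its minimum value is $F^*$. In round $t$, the PS schedules a nonempty set $\bm S_t\subseteq\mathcal K$. Let $\alpha_{k,t}\in\{0,1\}$ indicate whether $k\in\bm S_t$. Local training and aggregation together give
\begin{align}
\bm u_{t+1}&=\bm u_t-\eta_u\frac{\sum_{k\in\bm S_t}D_k\nabla_{\bm u}F_k(\bm u_t,\bm v_{k,t})}{\sum_{k\in\bm S_t}D_k},\label{eq:u}\\
\bm v_{k,t+1}&=\bm v_{k,t}-\alpha_{k,t}\eta_v\nabla_{\bm v}F_k(\bm u_t,\bm v_{k,t}).\label{eq:v}
\end{align}
We denote the optimality gap, the shared gradient, and the unscheduled fraction of the data by
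\begin{equation}
\Delta_t=F(\bm u_t,\bm V_t)-F^*,\quad
\bm g_t=\nabla_{\bm u}F(\bm u_t,\bm V_t),\quad
\varepsilon_t=1-\frac1D\sum\nolimits_{k=1}^K\alpha_{k,t}D_k.
\end{equation}

\subsection{Problem Formulation}
The two assumptions of \cite{pma} are as follows.
\begin{ass}\label{as:1}
Each $F_k$ is continuously differentiable. Its gradient $\nabla_{\bm u}F_k$ is $L_u$-Lipschitz in $\bm u$ and $L_{uv}$-Lipschitz in $\bm v_k$, while $\nabla_{\bm v}F_k$ is $L_v$-Lipschitz in $\bm v_k$ and $L_{vu}$-Lipschitz in $\bm u$. Here $L_u,L_v>0$.
\end{ass}
\begin{ass}\label{as:2}
For some $\delta,\rho\ge0$ and all $k$, $\bm u$, $\bm V$,
\[
\|\nabla_{\bm u}F_k(\bm u,\bm v_k)\|^2\le\delta^2+\rho^2\|\nabla_{\bm u}F(\bm u,\bm V)\|^2.
\]
\end{ass}
With $\chi=\max\{L_{uv},L_{vu}\}/\sqrt{L_uL_v}$, the learning rates satisfy
\begin{equation}\label{eq:rates}
0<\eta_u\le\frac1{(1+\chi)L_u},\qquad 0<\eta_v\le\frac2{(1+\chi)L_v}.
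\end{equation}
Put $c_t=4\rho^2\varepsilon_t^2-1$ and $A_t=1+\eta_uL_uc_t$. Under these hypotheses alone, \cite[Theorem 1]{pma} asserts
\begin{equation}\label{eq:claim}
\mathbb E[\Delta_T]\le\mathbb E[\Delta_0]\prod_{t=0}^{T-1}A_t+2\eta_u\delta^2\sum_{t=0}^{T-1}\varepsilon_t^2\prod_{j=t+1}^{T-1}A_j.
\end{equation}
The schedule appears outside the expectations, so it is regarded as given. Our upper bounds hold along every trajectory, and hence also in expectation given the schedule. Our counterexamples are deterministic.

\section{Convergence Analysis and Problem Transformation}\label{sec:conv}
We first state the corrected bound. We then show that a correction is unavoidable, and finally return to the scheduling objective.

\subsection{Convergence Analysis}
The starting point is the following one-round estimate. It is the pathwise form of \cite[Lemma 2]{pma}, and Appendix \ref{app:a} proves it directly from the assumptions.

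\begin{lem}\label{lem:one}
Under Assumptions \ref{as:1} and \ref{as:2} and condition \eqref{eq:rates},
\begin{equation}\label{eq:one}
\Delta_{t+1}\le\Delta_t+\frac{\eta_u}{2}c_t\|\bm g_t\|^2+2\eta_u\delta^2\varepsilon_t^2.
\end{equation}
\end{lem}

To turn \eqref{eq:one} into a recursion for $\Delta_t$, one needs an upper bound on $\|\bm g_t\|^2$ if $c_t\ge0$ and a lower bound if $c_t<0$. Smoothness supplies only the upper bound $\|\bm g_t\|^2\le2L_u\Delta_t$, and \eqref{eq:claim} is what results from substituting it for both signs. Respecting the sign gives the next theorem, proved in Appendix \ref{app:b}.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:1} and \ref{as:2} and condition \eqref{eq:rates} hold. Let $\mu\in[0,L_u]$ satisfy
\begin{equation}\label{eq:pl}
\|\bm g_t\|^2\ge2\mu\Delta_t\quad\text{in every round $t<T$ with $c_t<0$};
\end{equation}
the choice $\mu=0$ is always allowed. Define $B_t=A_t$ if $c_t\ge0$, and $B_t=1+\eta_u\mu c_t$ if $c_t<0$. Then
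\begin{equation}\label{eq:main}
\Delta_T\le\Delta_0\prod_{t=0}^{T-1}B_t+2\eta_u\delta^2\sum_{t=0}^{T-1}\varepsilon_t^2\prod_{j=t+1}^{T-1}B_j.
\end{equation}
\end{thm}

Theorem \ref{thm:main} has three consequences:
\begin{enumerate}
\item With no additional hypothesis, \eqref{eq:claim} holds with $\max\{A_t,1\}$ in place of $A_t$. This is the case $\mu=0$.
\item If $2\rho\varepsilon_t\ge1$ in every round, then \eqref{eq:claim} holds exactly as stated.
\item If \eqref{eq:pl} holds with $\mu=L_u$, then \eqref{eq:claim} holds exactly as stated, whatever the schedule.
\end{enumerate}

\subsection{Necessity of the Correction}
The next proposition shows that \eqref{eq:claim} fails whenever it predicts a contraction. This includes every schedule in the regime $0<\rho<1/2$, from which \cite{pma} infers convergence.

\begin{prop}\label{prop:false}
Fix any data sizes, any constants in Assumptions \ref{as:1} and \ref{as:2} with $\delta>0$, any learning rates satisfying \eqref{eq:rates}, and any schedule with $P=\prod_{t=0}^{T-1}A_t<1$. There are identical convex local losses satisfying both assumptions, and an initial point, for which \eqref{eq:claim} is false.
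\end{prop}
\begin{proof}
Take scalar parameters and a pseudo-Huber loss in $u$:
\[
F_k(u,v_k)=\delta\sqrt{u^2+r^2}+\frac{L_v}2v_k^2,\qquad r=\frac{\delta}{L_u}.
\]
We have $|\partial_uF_k|\le\delta$ and $0<\partial_u^2F_k=\delta r^2(u^2+r^2)^{-3/2}\le L_u$, and the mixed derivatives vanish. Thus both assumptions hold, and $F^*=\delta r$ is attained at the origin.

Start all predictors at zero, where they remain. Each round moves $u$ by at most $\eta_u\delta$, and so lowers the loss by at most $\eta_u\delta^2$. Hence $\Delta_T\ge\Delta_0-T\eta_u\delta^2$. The right-hand side of \eqref{eq:claim} is $P\Delta_0+C$, with $C$ independent of $u_0$. The bound therefore fails once $(1-P)\Delta_0>C+T\eta_u\delta^2$, which holds for all large $u_0$.
\end{proof}

For a concrete instance, take one device with $F=\sqrt{u^2+1}+v^2/2$. Let $L_u=L_v=\delta=1$, $\chi=0$, $\rho=1/4$, $\eta_u=\eta_v=1/2$, and $(u_0,v_0)=(\sqrt8,0)$. Then $\Delta_0=2$, $\varepsilon_0=0$, and $A_0=1/2$. Inequality \eqref{eq:claim} asserts $\Delta_1\le1$, whereas $\Delta_1\ge3/2$.

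\begin{rem}
Fix the constants, with $\delta>0$, and a family of device sets that the PS may schedule. Then \eqref{eq:claim} holds for all admissible losses, initial points, horizons, and schedules from this family \emph{if and only if} every set in the family omits a data fraction $\varepsilon$ with $2\rho\varepsilon\ge1$. Sufficiency is Theorem \ref{thm:main}, and necessity is Proposition \ref{prop:false} with $T=1$. For a single schedule with $P\ge1$ and some $A_t<1$, the bound \eqref{eq:main} applies, but we do not decide \eqref{eq:claim}.
\end{rem}

One may instead keep all schedules and restrict the loss. In that case, the hypothesis $\mu=L_u$ cannot be weakened by more than a factor of two.

\begin{prop}\label{prop:pl}
Let Assumption \ref{as:1} hold and fix an initial point. If \eqref{eq:claim} holds for $T=1$, $\bm S_0=\mathcal K$, and all learning rates satisfying \eqref{eq:rates}, then $\|\bm g_0\|^2\ge L_u\Delta_0$.
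\end{prop}
\begin{proof}
Here \eqref{eq:claim} reads $\Delta_1-\Delta_0\le-\eta_uL_u\Delta_0$. Letting $\eta_v\to0$ gives
\[
F(\bm u_0-\eta_u\bm g_0,\bm V_0)-F(\bm u_0,\bm V_0)\le-\eta_uL_u\Delta_0.
\]
Divide by $\eta_u$ and let $\eta_u\to0$.
\end{proof}

Thus a loss for which the original theorem holds from every initial point satisfies $\|\nabla_{\bm u}F\|^2\ge2\mu(F-F^*)$ everywhere with $\mu=L_u/2$.

\begin{rem}
This requirement is strong because it involves only the shared gradient, and strong convexity of $F$ is no substitute. Take three devices with equal data sizes and $F_k=(u^2+v_k^2)/2$, so that $L_u=L_v=\rho=1$ and $\delta=\chi=0$. Schedule devices $1$ and $2$ in every round, with $\eta_u=\eta_v=1$. Then \eqref{eq:claim} asserts $\Delta_T\le(4/9)^T\Delta_0$. However, the third predictor never moves, so $\Delta_T\ge v_{3,0}^2/6$ for all $T$.
\end{rem}

\subsection{Problem Transformation}
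In \cite{pma}, the purpose of \eqref{eq:claim} is to replace loss minimization by maximization of the total scheduled data size. This objective can still be motivated without a PL inequality. Let $\rho<1/2$. Summing \eqref{eq:one} over $t$, and using $\Delta_T\ge0$, $c_t\le4\rho^2-1$, and $\varepsilon_t^2\le\varepsilon_t$, we obtain
\begin{equation}\label{eq:stat}
\frac{1-4\rho^2}{T}\sum_{t=0}^{T-1}\|\bm g_t\|^2\le\frac{2\Delta_0}{\eta_uT}+4\delta^2\Big(1-\frac1{TD}\sum_{t=0}^{T-1}\sum_{k=1}^K\alpha_{k,t}D_k\Big).
\end{equation}
Maximizing $\sum_t\sum_k\alpha_{k,t}D_k$ minimizes the right-hand side. The scheduling problem of \cite{pma} therefore optimizes a valid bound on the average squared norm of the shared gradient.

\section{Conclusion}\label{sec:concl}
We have shown that the convergence theorem of \cite{pma} does not hold in its stated generality, and have given a short proof of a corrected version. The corrected bound agrees with the original whenever no round is claimed to be contractive. Validity for all schedules requires a PL inequality in the shared parameters, whose constant we have located within a factor of two. Without that inequality, the scheduled data size still controls the shared gradient through \eqref{eq:stat}.

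\appendices
\section{Proof of Lemma \ref{lem:one}}\label{app:a}
If $\nabla\phi$ is $L$-Lipschitz, integration along a segment gives
\begin{equation}\label{eq:q}
\phi(\bm x+\bm y)-\phi(\bm x)\le\langle\nabla\phi(\bm x),\bm y\rangle+\frac L2\|\bm y\|^2.
\end{equation}
Fix a round and drop the index $t$. Let $\bm s$ and $\bm h$ be the $D_k$-weighted averages of $\nabla_{\bm u}F_k(\bm u,\bm v_k)$ over the scheduled and unscheduled devices, respectively, with $\bm h=\bm0$ if all are scheduled. By \eqref{eq:u}, the feature extractor moves by $\bm a=-\eta_u\bm s$. By \eqref{eq:v}, the displacement $\bm b_k$ of predictor $k$ satisfies $\langle\nabla_{\bm v}F_k(\bm u,\bm v_k),\bm b_k\rangle=-\|\bm b_k\|^2/\eta_v$, whether or not $k$ is scheduled.

Apply \eqref{eq:q} first to the predictor and then to the feature extractor:
\begin{align*}
F_k(\bm u,\bm v_k+\bm b_k)-F_k(\bm u,\bm v_k)&\le\Big(\frac{L_v}2-\frac1{\eta_v}\Big)\|\bm b_k\|^2\le-\frac{\chi L_v}2\|\bm b_k\|^2,\\
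F_k(\bm u+\bm a,\bm v_k+\bm b_k)-F_k(\bm u,\bm v_k+\bm b_k)&\le\langle\nabla_{\bm u}F_k(\bm u,\bm v_k),\bm a\rangle+L_{uv}\|\bm a\|\|\bm b_k\|+\frac{L_u}2\|\bm a\|^2.
\end{align*}
The first line uses \eqref{eq:rates}, and the second uses the $L_{uv}$-Lipschitz property. Since $L_{uv}\|\bm a\|\|\bm b_k\|\le\frac\chi2(L_u\|\bm a\|^2+L_v\|\bm b_k\|^2)$, adding the two lines eliminates $\bm b_k$ from the right-hand side. Averaging with weights $D_k/D$ and using $(1+\chi)L_u\le1/\eta_u$ gives
\begin{equation}\label{eq:sq}
\Delta_{t+1}-\Delta_t\le\langle\bm g,\bm a\rangle+\frac{\|\bm a\|^2}{2\eta_u}=\frac{\eta_u}2\big(\|\bm s-\bm g\|^2-\|\bm g\|^2\big).
\end{equation}

Now $\bm g=(1-\varepsilon)\bm s+\varepsilon\bm h$. By Assumption \ref{as:2}, both $\bm s$ and $\bm h$ have norm at most $(\delta^2+\rho^2\|\bm g\|^2)^{1/2}$. Therefore
\[
\|\bm s-\bm g\|^2=\varepsilon^2\|\bm s-\bm h\|^2\le4\varepsilon^2(\delta^2+\rho^2\|\bm g\|^2),
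\]
and substitution into \eqref{eq:sq} yields \eqref{eq:one}.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:b}
Applying \eqref{eq:q} to $F(\cdot,\bm V_t)$ gives
\[
F^*\le F(\bm u_t-\bm g_t/L_u,\bm V_t)\le F(\bm u_t,\bm V_t)-\frac{\|\bm g_t\|^2}{2L_u},
\]
so $\|\bm g_t\|^2\le2L_u\Delta_t$. Insert this into \eqref{eq:one} if $c_t\ge0$, and insert \eqref{eq:pl} if $c_t<0$. In both cases,
\[
\Delta_{t+1}\le B_t\Delta_t+2\eta_u\delta^2\varepsilon_t^2.
\]
Since $B_t\ge1-\eta_uL_u\ge0$, this inequality can be iterated over $t=0,\dots,T-1$, which gives \eqref{eq:main}.\hfill$\square$

\end{document}
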